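# Corrections of all orders to the current distribution of integrable asymmetric fragmentation processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-parameter family of Bethe-solvable fragmentation processes known as the $q$-Hahn TASEP, started from a step. The process of Rákos and Schütz is the member $q=\nu=0$. For all fixed $0\le q<1$ and $0\le\nu<\mu<1$, and uniformly on compact subsets of the rarefaction fan, we prove that the current distribution has a complete asymptotic expansion in powers of $t^{-1/3}$ around the GUE Tracy–Widom law. Every correction is a linear combination of derivatives of that law with polynomial coefficients. An explicit shift removes the first correction. We compute the second and find that the remaining error has exact order $t^{-2/3}$, except possibly at isolated points of the fan. Under the same assumptions we obtain a local limit theorem and the $t^{-2/3}$ correction to the density profile.

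## 1. Introduction

The current of a one-dimensional driven lattice gas fluctuates on the scale $t^{1/3}$. For several solvable models started from a step, its limit law is the Tracy–Widom distribution $F=F_{\rm GUE}$ of random matrix theory [1,2]. Rákos and Schütz [3] proved this for a discrete-time fragmentation process. A limit law does not tell us how accurate it is at finite time. Nor does it determine local quantities such as the density, which are small differences of distribution functions. Here we determine the corrections to all orders, for their process and for its integrable deformations.

Each site of $\mathbb Z$ carries at most one particle, and a cluster is a maximal string of occupied sites. In one time step, independently for all clusters, the rightmost $j$ particles of a cluster of size $n\le\infty$ move one site to the right with probability

$$\varphi(j|n)=\mu^j\,\frac{(\nu/\mu;q)_j(\mu;q)_{n-j}}{(\nu;q)_n}\,\frac{(q;q)_n}{(q;q)_j(q;q)_{n-j}},\qquad 0\le j\le n. \tag{1}$$

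Here $(z;q)_n=\prod_{k=0}^{n-1}(1-q^kz)$. Throughout, $0\le q<1$ and $0\le\nu<\mu<1$ are fixed. A single particle hops with probability $p=(\mu-\nu)/(1-\nu)$. Povolotsky [4] found these weights when classifying the Bethe-solvable chipping models with factorized steady state. For $q=\nu=0$ they become $(1-p)p^j$ for $j<n$ and $p^n$ for $j=n$, which is the process of [3].

At $t=0$ exactly the sites $x\le0$ are occupied. As in [3], $P(M,N,t)$ is the probability that the $N$th particle from the right has hopped at least $M$ times by time $t$. Let $J(x,t)$ be the number of particles to the right of $x$, and let $Y_M(t)$ be the number that have passed the $M$th vacancy. Then

$$P(M,N,t)={\rm Prob}[Y_M(t)\ge N]={\rm Prob}[J(M-N,t)\ge N]. \tag{2}$$

We put $P=1$ for $N\le0$.

In Sec. 2 we recall what is known and state the expansion. In Sec. 3 we construct integration contours and transform the Bethe ansatz determinant. The expansion is proved in Sec. 4 and applied to the density profile in Sec. 5. Sec. 6 contains conclusions. The appendix collects properties of a function used in the calculation.

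## 2. The integrable fragmentation process

### 2.1 Known results

#### 2.1.1 Current fluctuations

For $q=\nu=0$, Ref. [3] identifies $P(M,N,t)$ with a distribution function of Johansson's Meixner ensemble [1] and deduces convergence to $F$. Convergence to the KPZ fixed point is known for this case [5], and the Airy$_2$ limit for $q=0$ and general $\nu$ [6]. For $q>0$, Vető [7] proved convergence to $F$ under the conditions $q\le\nu<\mu\le1/2$ and $\theta>2q/(1+q)$, with $\theta$ as defined below. These are limit theorems without correction terms.

Ferrari and Frings [8] calculated, at the level of kernels, the shift that removes the $t^{-1/3}$ correction for the TASEP, the ASEP and polynuclear growth. Expansions around $F$ are known for the Poissonized Plancherel measure [9] and for unitary matrix ensembles [10,11]. Bornemann [10] verified to finite order that the terms for the Gaussian and Laguerre ensembles are linear in derivatives of $F$, and conjectured this to all orders; see also [12]. The same structure will appear here, although for $q>0$ we have no description by a determinantal point process.

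We use the standard fact that $F'$ and all its derivatives decay faster than any exponential at $\pm\infty$. It follows from the Painlevé II representation [2].

#### 2.1.2 Bethe ansatz

The variables $Y_M(t)-M$ are the particle positions of the $q$-Hahn TASEP with step initial data. Set

$$R(w)=\frac{(1-\mu w)^t}{(1-w)^M(1-\nu w)^{t-M+1}},\qquad g(w)=\prod_{k\ge0}R(q^kw),$$

$$Af(w)=\zeta R(w)f(qw),\qquad C_\gamma f(z)=\frac1{2\pi i}\int_\gamma\frac{f(w')\,dw'}{w'-z}.$$

For $q>0$, Corwin [13, Eq. (1.9.2)] proved

$$\Delta(\zeta):=\mathbb E\,\frac1{(\zeta q^{Y_M(t)};q)_\infty}=\frac{\det(1-AC_\gamma)_{L^2(\gamma)}}{(\zeta;q)_\infty}, \tag{3}$$

where $\gamma$ is a positively oriented circle containing $0$ and $1$ but not $1/\nu$. By continuity, (3) holds whenever $(\zeta;q)_\infty\ne0$.

We invert it as Tracy and Widom did for the ASEP [14]. On a fixed circle $|\xi|=\xi_0\in(q,1)$,

$$P(M,N,t)=\oint(\xi;q)_\infty\,\Delta(\xi q^{-N})\,\frac{d\xi}{2\pi i\xi}. \tag{4}$$

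Indeed, for $Y\ge N$ the ratio $(\xi;q)_\infty/(\xi q^{Y-N};q)_\infty$ is a polynomial with constant term 1. For $Y<N$ it vanishes at infinity and has all its poles inside the circle.

### 2.2 The expansion

Let

$$\psi(w)=\sum_{k\ge0}\frac{q^kw}{1-q^kw},\qquad a(w)=\psi(w)-\psi(\nu w),\qquad b(w)=\psi(\mu w)-\psi(\nu w).$$

For $0<\theta<1$, the ratio $b'(\theta)/a'(\theta)$ is the average of $(\mu^n-\nu^n)/(1-\nu^n)$ with weights proportional to $n\theta^n(1-\nu^n)/(1-q^n)$, $n\ge1$. The averaged sequence is strictly decreasing, being the probability of $[\nu,\mu]$ under the density proportional to $x^{n-1}$ on $[\nu,1]$. Hence $b'/a'$ has negative derivative and falls from $p$ to $0$.

For $\kappa=M/t\in(0,p)$ define $\theta$ and $\eta$ by

$$\kappa=b'(\theta)/a'(\theta),\qquad\eta=b(\theta)-\kappa a(\theta).$$

The interval $0<\kappa<p$ parametrizes the rarefaction fan. Put

$$S(w)=\eta\log w+\log(\mu w;q)_\infty-\kappa\log(w;q)_\infty-(1-\kappa)\log(\nu w;q)_\infty .$$

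The function $D=wS'=\eta+\kappa a-b$ satisfies $D(\theta)=D'(\theta)=0<D''(\theta)$. Moreover $D'<0$ on $(0,\theta)$ and $D'>0$ on $(\theta,1)$. Define $\sigma>0$, $c_4$ and $c_5$ by

$$S(\theta e^x)-S(\theta)=\sigma^3\left(\tfrac13x^3+c_4x^4+c_5x^5+\cdots\right), \tag{5}$$

and set

$$\epsilon=\frac1{\sigma t^{1/3}},\qquad s=\epsilon\,\big(\eta t-N+\psi(q)-\psi(\nu\theta)\big). \tag{6}$$

**Theorem 1.** *Fix $0\le q<1$, $0\le\nu<\mu<1$ and a compact set $I\subset(0,p)$. For every $k\ge2$, as $t\to\infty$,*

$$P(M,N,t)=F(s)+\sum_{j=2}^{k-1}\epsilon^jG_j(s)+O(t^{-k/3}), \tag{7}$$

*uniformly in $M/t\in I$ and $N\in\mathbb Z$. Each $G_j$ is a finite linear combination of $F',F'',\dots$ whose coefficients are polynomials in $s$, real-analytic in $\kappa$. In particular,*

$$G_2=(4c_4^2-c_5)\,s^2F'+\Big(2c_4^2-c_5-\frac1{12}+\frac12\sum_{n\ge1}\frac{nq^n}{1-q^n}\Big)F''. \tag{8}$$

*There is a discrete subset of $(0,p)$ such that, if $M/t$ tends to any other point of $(0,p)$, then $t^{2/3}\sup_N|P(M,N,t)-F(s)|$ has a finite nonzero limit.*

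Taking a difference in (7) with $k=3$ gives, under the same assumptions, the local limit theorem

$${\rm Prob}[Y_M(t)=N]=\epsilon F'(s-\epsilon/2)+O(t^{-1}).$$

For $q=\nu=0$ one finds $\sqrt\kappa+\sqrt{(1-p)\eta}=\sqrt p$, and the leading term of (7) is the limit theorem of [3]. The sum $\psi(q)$ in (6) also occurs in the ASEP shift of [8].

## 3. Calculation of $P(M,N,t)$

### 3.1 The exponent on circles

Write $w=re^{i\phi}$ and $y=\cos\phi$, with $0<r\le r_1:=\mu^{-1/2}$. Define

$$H(w)={\rm Re}\,S(w)-S(\theta),\qquad m(r)=\min_{|w|=r}H(w),\qquad U(w)=H(w)-\max_{q|w|\le r\le|w|}m(r),$$

with the convention $m(0)=-\infty$. For $q>0$ put also

$$\ell(w)=H(w)-H(qw)=-\eta\log q+\log|1-\mu w|-\kappa\log|1-w|-(1-\kappa)\log|1-\nu w|.$$

The functions $U$ and $\ell$ will control the two kinds of rows of the transformed determinant.

With $d_x=|1-xw|^2=1-2xry+x^2r^2$ we have

$$\partial_\phi H=-\Theta\sin\phi,\qquad\partial_\phi\ell=-h\sin\phi,\qquad\Theta(w)=\sum_{k\ge0}h(q^kw), \tag{9}$$

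where

$$h=r\Big(\frac\kappa{d_1}-\frac\mu{d_\mu}+\frac{(1-\kappa)\nu}{d_\nu}\Big)=\frac{\kappa(1-\mu)\,r\,Q}{d_1d_\mu d_\nu},$$

$$Q=(1-\mu r^2)d_\nu-\omega(1-\mu\nu r^2)d_1,\qquad\omega=\frac{(1-\kappa)(\mu-\nu)}{\kappa(1-\mu)} .$$

The condition $\kappa<p$ is equivalent to $\omega>1$. Both $h$ and $\Theta$ are continuous with values in $(-\infty,+\infty]$, and $\Theta(r)=rD'(r)$ for $0<r<1$.

**Lemma 1.** *(a) We have $\partial_yQ>0$, and there is $y_0\in(0,1)$ such that*

$$\mathcal L:=\{0<r\le r_1,\ h\ge0\}=\{y\ge y_0,\ r_-(y)\le r\le r_+(y)\}.$$

*Here $r_+$ is continuous and increasing, $r_-(y_0)=r_+(y_0)$, and $1<r_+(1)<r_1$. Also $h>0$ for $r_-<r<r_+$.*

*(b) At every zero of $\Theta$ in $\mathcal L$ we have $\partial_y\Theta>0$.*

*Proof.* (a) We have $\partial_yQ=2r[\omega(1-\mu\nu r^2)-\nu(1-\mu r^2)]>0$. For $y\le0$, $d_\nu\le d_1$ and so $Q<0$. For $y>0$, the coefficients of $1,r,\dots,r^4$ in $Q$ are

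$$1-\omega,\quad2y(\omega-\nu),\quad\nu^2-\mu-\omega(1-\mu\nu),\quad-2y\mu\nu(\omega-1),\quad\mu\nu(\omega-\nu).$$

They change sign at most three times. Since $Q<0$ at $r=0$ and at $r=r_1$, Descartes' rule leaves either no zero or two zeros in $(0,r_1)$, counted with multiplicity. Finally $Q>0$ at $r=y=1$. The assertions now follow from monotonicity in $y$.

(b) Fix $y\ge y_0$ and put $\lambda(r)=2r(1/d_1+\mu/d_\mu+\nu/d_\nu)$. By (a), $\partial_yh>\lambda h$ wherever $h$ is finite.

The functions $r/d_\mu$ and $r/d_\nu$ increase with $r$, because $\mu r<1$. The inequality $h\ge0$ is equivalent to

$$\frac r{d_1}\ge\omega\,\frac{1-\mu\nu r^2}{1-\mu r^2}\,\frac r{d_\nu},$$

and the right side increases with $r$. So $r/d_1$ is at least its value at $r_-$ on $[r_-,r_+]$, and at most that value on $(0,r_-]$. The same is then true of $\lambda$.

It follows that $(\lambda(r)-\lambda(r_-))h\ge0$, and hence $\partial_yh>\lambda(r_-)h$, for all $r\le r_+$. Summing over the points $q^kw$ gives $\partial_y\Theta>\lambda(r_-)\Theta$ wherever $\Theta$ is finite in $\mathcal L$. ∎

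A circle about the origin meets $\mathcal L$, if at all, in an arc of the form $y\ge{\rm const}$. By (b), $\Theta$ vanishes for at most one value of $y$ on this arc. If it does, it is negative for smaller $y$ and positive for larger $y$.

Let

$$\mathcal B_0=\{r\le r_+(\max(y,y_0))\},\qquad V=\{w\in\mathcal B_0\setminus\{0\}:\Theta(w)=0\}.$$

Note that $\theta\in V$.

**Lemma 2.** *Let $w\in\mathcal B_0\setminus\{0\}$.*

*(a) If $\Theta(w)\ge0$, then $w\in\mathcal L$, and $\Theta>0$ at all points of the same modulus and larger $y$. Moreover $|w|>\theta$ unless $w=\theta$.*

*(b) If $\Theta(w)\le0$, then $\Theta(qw)\le0$, strictly so if $q>0$ and $w\notin\partial\mathcal B_0$. Moreover $\Theta<0$ at all points of the same modulus and smaller $y$.*

*(c) The function $m$ is continuous, increases on $(0,\theta]$ to $m(\theta)=0$, and decreases strictly on $[\theta,r_1]$. On $V$ we have $H(w)=m(|w|)$. In particular $U(\theta)=0$ and $U<0$ on $V\setminus\{\theta\}$.*

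*(d) If $q>0$, $w\in\partial\mathcal B_0$ and $\Theta(w)\ge0$, then $h(w)=0$ and $\ell(w)<0$.*

*Proof.* (a) If $w\in\mathcal B_0\setminus\mathcal L$, then $h$ is negative on the segment $(0,w]$, so $\Theta(w)<0$. The rest follows from the remark above and the sign of $\Theta(r)=rD'(r)$.

(b) If $w\in\mathcal L$, then $\Theta(qw)=\Theta(w)-h(w)\le0$. If $w\notin\mathcal L$ or $r=r_-(y)$, then $h<0$ on the segment $(0,w)$. For $w\notin\partial\mathcal B_0$, either this second alternative holds or $h(w)>0$. This proves the first assertion, and by iteration $\Theta(q^kw)\le0$ for all $k$.

Now let $w'$ have the same modulus as $w$ and smaller $y$. If no $q^kw'$ lies in $\mathcal L$, then $\Theta(w')<0$. Otherwise take the first $k$ with $q^kw'\in\mathcal L$. The remark above, applied to the arc containing $q^kw'$ and $q^kw$, gives $\Theta(q^kw')<0$. The earlier terms $h(q^jw')$ are negative, so again $\Theta(w')<0$.

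(c) By (a), (b) and (9), a point of $V$ minimizes $H$ on its circle. Similarly, for $r\le\theta$ the function $H(re^{i\phi})$ increases strictly with $|\phi|$. So on $(0,\theta]$ we have $m(r)=H(r)$, which increases and has derivative zero at $\theta$.

As $-H$ is subharmonic for $0<|w|<1/\mu$, the function $m$ is concave in $\log r$ there. By (5), evaluated at $\arg x=\pi/3$, it is negative just to the right of $\theta$. Hence it decreases strictly from $\theta$ on. The claim about $U$ follows, using (a).

(d) By (a), $w\in\mathcal L$, so $r=r_+(y)$ and $h(w)=0$. Move along the curve $r=r_+(y)$, decreasing $y$. At $y_0$ we have $\Theta<0$, so we meet a point $w_0\in V$ with $|w_0|\le|w|$. Since $h(w_0)=0$, also $qw_0\in V$. By (a) and (c),

$$\ell(w_0)=m(|w_0|)-m(q|w_0|)<0.$$

By (9) and Lemma 1(a), $w$ minimizes $\ell$ on its circle. Since $\ell$ is superharmonic for $|w|<1/\mu$, this is the minimum over the whole disc. Thus $\ell(w)\le\ell(w_0)<0$. ∎

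### 3.2 Contours

We use two open sets $0\in\mathcal O\subset\mathcal B\subset\{|w|<r_1\}$. The set $\mathcal B$ has the form $\{r<\hat r(\phi)\}$ with $\hat r$ real-analytic, and $\partial\mathcal O$ consists of finitely many rectifiable arcs. Write the positively oriented boundaries as

$$\partial\mathcal B=\gamma=\gamma_1+\gamma_2,\qquad\partial\mathcal O=\gamma_1-\gamma_3,$$

where $\gamma_1$ is their common part and all arcs include their endpoints.

**Lemma 3.** *The sets can be chosen with the following properties.*

1. *$q\overline{\mathcal B}\subset\mathcal B$, $q\overline{\mathcal O}\subset\mathcal O$ and $1\in\mathcal B\setminus\overline{\mathcal O}$.*
2. *$\gamma_2\cup\gamma_3\subset\{|w|>\theta\}\cup\{\theta\}$, and $U<0$ on $\gamma_3\setminus\{\theta\}$. Near $\theta$, the set $\mathcal O$ is given by $|\arg\log(w/\theta)|>\pi/3$.*
3. *For some $\tau>0$, $\ell<-3\tau$ on $\gamma_2$ and $U<\tau$ on $q\gamma_2\cap\overline{\mathcal O}$.*

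*For $q=0$, $\gamma_2$ is empty.*

*Proof.* For $q>0$ choose $\hat r$ strictly below the radial function of $\mathcal B_0$ and within a small distance $\delta_0$ of it. For $q=0$ take $\hat r=r_1$. Start with

$$\mathcal O=\{0\}\cup\{w\in\mathcal B:\Theta(w)<0\}.$$

This bounded open set is semianalytic, so its boundary has the stated form. Property 1 follows from Lemma 2(b). We have $\gamma_3\subset V$ and $\gamma_2\subset\{\Theta\ge0\}$. So Lemma 2(a),(c) give property 2, apart from the shape near $\theta$. For $q=0$, $\Theta=h<0$ on $\gamma$, and $\gamma_2$ is empty.

For property 3 let $\delta_0\to0$. Limit points $w$ of $\gamma_2$ lie in the compact set $\partial\mathcal B_0\cap\{\Theta\ge0\}$. There $h=0$ and, by Lemma 2(d), $\ell\le-4\tau$ for some $\tau>0$. If $qw$ is also a limit point of $\overline{\mathcal O}$, then $0\le\Theta(w)=\Theta(qw)\le0$. Thus $qw\in V$ and $U(qw)\le0$. Hence property 3 holds for small $\delta_0$.

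At $\theta$ both $\partial_r\Theta$ and $\partial_y\Theta$ are positive. So near $\theta$ the set $V$ is a curve $r-\theta\sim{\rm const}\cdot\phi^2$ with a positive constant. Add to $\mathcal O$ the points of $\mathcal B$ with $r<\theta e^{\delta_1}$ and $|\arg\log(w/\theta)|>\pi/3$. For small $\delta_1$ this changes $\mathcal O$ only in a small neighbourhood of $\theta$, so properties 1 and 3 persist.

The new boundary consists of two segments in the variable $\log w$ and two circular arcs joining them to $V$. On it $U=H$. By (5), $H<0$ on the segments away from $\theta$. By (9), $H$ decreases along the arcs towards $V$. ∎

Sets chosen for one value of $\kappa$ work for all nearby values after dilation by the ratio of the critical points $\theta$. Indeed, the requirements are strict inequalities on compact sets, together with (5). By compactness, all estimates below are therefore uniform in $\kappa\in I$. They are also uniform in $|\xi|=\xi_0$.

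### 3.3 Transformation of the determinant

Let $q>0$ and $\zeta=\xi q^{-N}$. Linear interpolation of radial functions deforms the circle in (3) into $\partial\mathcal B$ without meeting a singularity of the kernel.

Choose a neighbourhood $\mathcal O'$ of $\overline{\mathcal O}$ such that $q\overline{\mathcal O'}\subset\mathcal O$ and $\overline{\mathcal O'}$ contains no pole of $R$. Let $\mathcal H$ be the space of square-integrable holomorphic functions on $\mathcal O'$. The operators below are trace class, since their kernels are smooth in the first variable or they factor through the restriction of holomorphic functions to a compact subset.

A root vector of $A$ on $\mathcal H$ with nonzero eigenvalue is determined by its germ at $0$. On germs, $A=\zeta gT_qg^{-1}$, where $T_qf(w)=f(qw)$. So the nonzero eigenvalues are $\zeta q^j$, $j\ge0$. They are simple, with eigenfunctions $w^jg(w)\in\mathcal H$. By Lidskii's theorem [15], $\det(1-A)=(\zeta;q)_\infty$.

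The operator $AC_\gamma$ maps $L^2(\gamma)$ into $\mathcal H\oplus L^2(\gamma_2)$. By $\det(1-XY)=\det(1-YX)$ we may compute its determinant on that space. Write $C_j=C_{\gamma_j}$. For $f\in\mathcal H$, Cauchy's formula gives

$$C_1f=\mathbf 1_{\mathcal O}f+C_3f\qquad\text{in }\mathcal B\setminus\gamma_3. \tag{10}$$

The upper left block is therefore $A+AC_3$. Factoring out $1-A$ and putting $B=(1-A)^{-1}A$, we get

$$\Delta(\zeta)=\det\left[1-\begin{pmatrix}BC_3&BC_2\\AC_1&AC_2\end{pmatrix}\right]_{\mathcal H\oplus L^2(\gamma_2)}. \tag{11}$$

**The first row.** Put $g_N(w)=w^Ng(w)$ and $u(z)=1/(w'-z)$ with $w'\in\gamma_2\cup\gamma_3$. Let $w\in\overline{\mathcal O}\setminus\{0\}$, and let $0<\varrho<\min(\theta,|w|)$ differ from all $q^k|w|$. With the function $f_\xi$ of the appendix,

$$Bu(w)=\sum_{\substack{k\ge1\\q^k|w|>\varrho}}\xi^k\frac{g_N(w)}{g_N(q^kw)}\,u(q^kw)+\oint_{|z|=\varrho}\frac{g_N(w)}{g_N(z)}\,f_\xi(w/z)\,u(z)\,\frac{dz}{2\pi iz}. \tag{12}$$

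To see this, first take $q<|\zeta|<1$. Then

$$Bu(w)=\sum_{k\ge1}\zeta^k\,\frac{g(w)}{g(q^kw)}\,u(q^kw).$$

The function $u/g$ is holomorphic on $|z|\le\varrho$. By Cauchy's formula and (A1), the terms with $q^k|w|<\varrho$ sum to the integral in (12), with $g$ and $f_\zeta$ in place of $g_N$ and $f_\xi$. Continue meromorphically in $\zeta$ and use (A2).

**The second row.** The arc $q\gamma_2$ may cross $\gamma_3$, so we cannot use (10) pointwise. Instead we average it. Let $\chi$ be a smooth radial probability density with small support. Let $\mathcal E$ be the set of points of $\overline{\mathcal O}$ within the support radius of $q\gamma_2$. We choose $\chi$ so that $U<\tau$ on $\mathcal E$.

Since $C_1f$ is holomorphic in $\mathcal B$, the mean value property gives, for $w\in\gamma_2$,

$$C_1f(qw)=\int_{\mathcal E}\chi(qw-z)f(z)\,d^2z+\int_{\gamma_3}\Big(\int\frac{\chi(qw-z)}{w'-z}\,d^2z\Big)f(w')\,\frac{dw'}{2\pi i}. \tag{13}$$

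Both kernels are bounded and continuous.

The matrix in (11) thus acts on $(f,f_2)$ only through $(f|_{\gamma_3},\,e^{-2\tau t}f|_{\mathcal E},\,f_2)$. Exchanging factors once more gives

$$\Delta(\xi q^{-N})=\det(1-\mathcal K)_{L^2(\gamma_3\sqcup\mathcal E\sqcup\gamma_2)}. \tag{14}$$

The kernel $\mathcal K$ is continuous, and its rows are as follows.

- Rows in $\gamma_3$ are given by (12).
- Rows in $\mathcal E$ are given by (12) multiplied by $e^{-2\tau t}$.
- Rows in $\gamma_2$ are $\zeta R(w)$ times a function bounded by $Ce^{2\tau t}$.

**The case $q=0$.** Keep the contours of Lemma 3 and fix $M,N,t$. The derivation of (14) applies with these contours to every sufficiently small $q>0$. Then $\gamma_2$, $\mathcal E$ and the sum in (12) are empty. Both $P(M,N,t)$ and the kernel are continuous as $q\downarrow0$. So (4) holds at $q=0$, with $\Delta(\xi q^{-N})$ replaced by the right side of (14).

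## 4. Asymptotic form of the distribution function

Put $L=\log t$. Until Sec. 4.4 we assume $|s|\le L/20$, so that $e^{2|s|}\le t^{1/10}$. The letters $c$ and $C$ denote positive constants independent of $t$.

### 4.1 Localization

Near $\theta$ use the coordinates $w=\theta e^{\epsilon W}$ and $z=\theta e^{\epsilon Z}$. Let $\Lambda$ be the part of the boundary of

$$\{{\rm Re}\,W\ge1,\ |{\rm Im}\,W|\le\max(L,\sqrt3\,{\rm Re}\,W)\}$$

on which ${\rm Re}\,W\le\delta/\epsilon$, where $\delta>0$ is small and fixed. It consists of a vertical segment, two horizontal segments and two rays at angles $\pm\pi/3$.

Modify $\mathcal O$ within distance $O(\epsilon L)$ of $\theta$ so that $\gamma_3$ follows $\theta e^{\epsilon\Lambda}$ there. This preserves all properties used in Sec. 3.3. In particular $U<\tau$ on $\mathcal E$, since $U(\theta)=0$. Call $\theta e^{\epsilon\Lambda}$ the local part of $\gamma_3$.

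We have $g_N(w)=e^{tS(w)}w^{N-\eta t}/(\nu w;q)_\infty$. Therefore $g_N(\theta e^{\epsilon W})/g_N(\theta)=e^{\Phi(W)}$, where, by (5) and (6),

$$\Phi(W)=\Phi_0(W)+\epsilon\big(c_4W^4+\psi(q)W\big)+\epsilon^2\big(c_5W^5+c'W^2\big)+\cdots. \tag{15}$$

Here $\Phi_0(W)=W^3/3-sW$ and $c'=\nu\theta\psi'(\nu\theta)/2$. The coefficients of positive powers of $\epsilon$ are polynomials in $W$ that do not involve $s$.

For $W\in\Lambda$ and $Z\in-\Lambda$,

$${\rm Re}\,\Phi(W)\le C-s-c|W|^2,\qquad-{\rm Re}\,\Phi(Z)\le C-s-c|Z|^2. \tag{16}$$

Indeed, $\Phi-\Phi_0=O(\epsilon|W|^4)$, which is $o(1)$ on the three segments. On the vertical segment, ${\rm Re}\,\Phi_0=\frac13-s-({\rm Im}\,W)^2$. On the horizontal ones, ${\rm Re}\,W^3/3\le-\frac89L^2\,{\rm Re}\,W$. On the rays, ${\rm Re}\,W^3/3=-|W|^3/3$, which dominates the other terms for small $\delta$. The estimate for $Z$ is symmetric.

**All nonlocal rows of $\mathcal K$ are $O(e^{-ct})$.** For rows in $\gamma_2$ this follows from $|\zeta R(w)|=e^{t\ell(w)+o(t)}$ and Lemma 3.

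For the others, fix $\delta'>0$. In (12) choose $\varrho$ slightly below $\min(\theta,|w|)$, at a distance bounded below from this number and from all $q^k|w|$. All arguments of $u$ then have modulus in $[\varrho,\max(\varrho,q|w|)]$. By Lemma 2(c), $m$ is at least $\max_{q|w|\le r\le|w|}m(r)-\delta'$ on this interval, provided $\varrho$ is close enough.

The function $u$ is bounded at these arguments, because $q\overline{\mathcal O}\subset\mathcal O$ and $\varrho$ stays away from $\theta$. The sum in (12) has a bounded number of terms. Thus

$$|Bu(w)|\le Ce^{t(U(w)+2\delta')}.$$

On the nonlocal part of $\gamma_3$ we have $U\le-c$, and on $\mathcal E$ we have $U-2\tau<-\tau$. Taking $\delta'$ small proves the claim.

**Local rows.** Take $\varrho=\theta e^{-\delta}$. The sum in (12) is empty for small $\delta$. Deform the circle so that it follows $z=\theta e^{\epsilon Z}$, $Z\in-\Lambda$, near $\theta$. No pole is crossed.

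By (5), $H\ge c$ at the ends of this piece. By the proof of Lemma 2(c), $H\ge c$ on the rest of the circle as well. That part therefore contributes $O(e^{-ct})$.

Let $\mathcal K'$ be $\mathcal K$ with this contribution and all nonlocal rows deleted. Then $|\mathcal K-\mathcal K'|\le Ce^{-ct}$, and (16) gives

$$\int\sup_{w'}|\mathcal K'(w,w')|\,|dw|\le Ct^{1/10}.$$

Hadamard's inequality, applied to the Fredholm series, bounds the difference of the two determinants by $Ce^{-ct}e^{Ct^{1/5}}$.

Put $\alpha_\xi(x)=-xf_\xi(e^x)$ and $\alpha(x)=x/(1-e^{-x})$. Both are holomorphic near $0$ and equal to $1$ there. We change variables and conjugate the kernel. The downward orientation of $\gamma_3$ cancels the sign in $\alpha_\xi$, and we obtain

$$\Delta(\xi q^{-N})=\det(1-\mathcal X\mathcal Y)+O(e^{-ct}), \tag{17}$$

where

$$\mathcal X(W,Z)=e^{\frac{\Phi(W)-\Phi(Z)}2}\,\frac{\alpha_\xi(\epsilon(W-Z))}{W-Z},\qquad\mathcal Y(Z,W)=e^{\frac{\Phi(W)-\Phi(Z)}2}\,\frac{\alpha(\epsilon(W-Z))}{W-Z}.$$

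The contours $\Lambda$ and $-\Lambda$ are now oriented upwards and carry the measures $dW/2\pi i$ and $dZ/2\pi i$.

### 4.2 Expansion of the determinant

On the vertical segments, expand $\mathcal X$ and $\mathcal Y$ in the explicit parameter $\epsilon$ at fixed $s$. Each coefficient is $e^{(\Phi_0(W)-\Phi_0(Z))/2}/(W-Z)$ times a polynomial. Since $\epsilon L^4\to0$, the remainder after $k$ terms is bounded by

$$C\epsilon^ke^{-s}(|W|+|Z|)^{4k}e^{-c|W|^2-c|Z|^2}.$$

By (16), the rest of $\pm\Lambda$ contributes $O(e^{-s-cL^2})$ in Hilbert–Schmidt norm. Extending the coefficients to the full lines $\pm1+i\mathbb R$ costs the same. Extend all kernels by zero to a common space. Then, in trace norm,

$$\mathcal X\mathcal Y=\sum_{j<k}\epsilon^j\mathcal K_j+O(\epsilon^kt^{1/10}),\qquad\|\mathcal K_j\|_1\le C_jt^{1/10}. \tag{18}$$

The $\mathcal K_j$ act on $L^2(1+i\mathbb R)$ and depend on $M,N,t$ only through $\kappa$ and $s$.

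Insert $1/(W-Z)=\int_0^\infty e^{-x(W-Z)}dx$ in the leading term of $\mathcal Y$. This factors $\mathcal K_0=T_1T_2$ through $L^2(0,\infty)$, with $T_2(x,W)=e^{\Phi_0(W)/2-xW}$ and $\|T_1\|_2\|T_2\|_2\le Ct^{1/10}$. The reversed product is

$$T_2T_1(x,x')=\iint\frac{e^{W^3/3-(s+x)W}}{e^{Z^3/3-(s+x')Z}}\,\frac{dW\,dZ}{(2\pi i)^2(W-Z)}.$$

This is the Airy operator $K_{\rm Ai}$ on $(s,\infty)$. Hence $\det(1-\mathcal K_0)=F(s)$ and $0\le K_{\rm Ai}\le1$.

For an operator $E$ with $\|E\|_1\le\frac12t^{-1/10}$,

$$\det(1-\mathcal K_0-E)=\det(1-E)\det(1-K_{\rm Ai}-E'),\qquad E'=T_2E(1-E)^{-1}T_1,$$

and $\|E'\|_1\le C$. Carleman's inequality [15] states that

$$|\det(1-T)|\le\exp\big(-{\rm Re}\,{\rm Tr}\,T+\tfrac12\|T\|_2^2\big).$$

Since $\|K_{\rm Ai}\|_2^2\le{\rm Tr}\,K_{\rm Ai}$, the determinant is bounded by a constant on this ball of operators $E$.

In particular, $\det(1-\sum_{j<k}x^j\mathcal K_j)$ is holomorphic and bounded for $|x|\le c_kt^{-1/5}$. Denote its Taylor coefficients by $G_j(s,\xi)$. For $j<k$ they do not depend on $k$. Cauchy's estimates, in $x$ and in $E$, together with (18) give

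$$\det(1-\mathcal X\mathcal Y)=\sum_{j<k}\epsilon^jG_j(s,\xi)+O(t^{-2k/15}). \tag{19}$$

Let $G_j(s)$ be the integral of $G_j(s,\xi)$ against $(\xi;q)_\infty\,d\xi/2\pi i\xi$, as in (4). Then $G_0=F$.

### 4.3 The coefficients

For variables $W_1,\dots,W_n$ and $Z_1,\dots,Z_n$ put $p_k=\sum_i(W_i^k-Z_i^k)$, so that $p_0=0$. For a polynomial $\Pi$ in $p_1,p_2,\dots$ define

$$\langle\Pi\rangle=\sum_{n\ge0}\frac{(-1)^n}{n!^2}\int\Pi\ \det\Big[\frac1{W_i-Z_j}\Big]^2\prod_{i=1}^ne^{\Phi_0(W_i)-\Phi_0(Z_i)}\,\frac{dW_i\,dZ_i}{(2\pi i)^2}.$$

The integrals are over $W_i\in1+i\mathbb R$ and $Z_i\in-1+i\mathbb R$. The series converges absolutely by Hadamard's inequality. We have $\langle1\rangle=F$, and therefore $\langle p_1^k\rangle=(-1)^kF^{(k)}$.

By Andréief's identity, the $n$th term of the Fredholm series of $\mathcal X\mathcal Y$ contains the product of the determinants of $\mathcal X$ and $\mathcal Y$. Taylor coefficients may be extracted term by term, since the series for the truncated kernels converges locally uniformly in the expansion parameter. By (A4) and (15), we find

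$$G_j(s)=\langle\Pi_j\rangle .$$

For $j\ge1$, $\Pi_j$ is a polynomial without constant term, independent of $s$ and real-analytic in $\kappa$. By (A3), the factor $e^{\epsilon\psi(q)p_1}$ from (15) cancels the linear term of the averaged $\alpha_\xi\alpha$. This gives

$$\Pi_1=c_4p_4,\qquad\Pi_2=\tfrac12c_4^2p_4^2+c_5p_5+c'p_2+\Big(\frac12\sum_{n\ge1}\frac{nq^n}{1-q^n}-\frac1{12}\Big)p_1^2. \tag{20}$$

To evaluate these expressions we integrate by parts, as in the derivation of Virasoro constraints for random matrices [16]. Call the $2n$ variables $x_i$, with signs $e_i=+1$ for a $W$ and $e_i=-1$ for a $Z$. The squared Cauchy determinant is $\prod_{i<j}(x_i-x_j)^{2e_ie_j}$.

For $l\ge2$, the integral of $\sum_i\partial_{x_i}(x_i^{l-2}\times{\rm integrand})$ vanishes. Moreover,

$$\sum_i(l-2)x_i^{l-3}+\sum_{i\ne j}e_ie_j\,\frac{x_i^{l-2}-x_j^{l-2}}{x_i-x_j}=\sum_{i+j=l-3}p_ip_j .$$

Therefore

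$$\langle p_l\Pi\rangle=\Big\langle\Big(s\,p_{l-2}-\sum_{i+j=l-3}p_ip_j\Big)\Pi-\sum_{k\ge1}k\,p_{k+l-3}\,\frac{\partial\Pi}{\partial p_k}\Big\rangle,\qquad l\ge2. \tag{21}$$

Give $p_k$ the weight $k$. Relation (21) lowers the weight of any monomial containing some $p_l$ with $l\ge2$, and it never produces a constant term. By induction, $\langle\Pi_j\rangle$ is a combination of the $\langle p_1^k\rangle$, $k\ge1$, with coefficients polynomial in $s$. This is the form asserted in Theorem 1.

The first cases of (21) are

$$\langle p_2\rangle=\langle p_4\rangle=0,\qquad\langle p_3\rangle=-sF',\qquad\langle p_5\rangle=-s^2F'-F'',$$

$$\langle p_2p_4\rangle=-4\langle p_3\rangle,\qquad\langle p_4^2\rangle=s\langle p_2p_4\rangle-4\langle p_5\rangle=8s^2F'+4F''.$$

Inserting them in (20) gives $G_1=0$ and (8).

As a check, the Poissonized Plancherel exponent $2\sinh x-2x$ has $c_4=0$ and $c_5=1/60$. With $q=0$, formula (8) then returns the correction $-\frac1{10}F''-\frac1{60}s^2F'$ of [9].

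### 4.4 End of the proof of Theorem 1

Each $G_j$ with $j\ge1$ is bounded and decays faster than any exponential. Use (4), (17) and (19), with $3k$ in place of $k$, and absorb the terms $j\ge k$ in the error. This proves (7) for $|s|\le L/20$.

At the two ends of this window, $P$ is therefore within $O(t^{-k/3})$ of $0$ and $1$, respectively. Since $P$ is monotone in $N$, the same holds beyond the ends. It also holds there for the right side of (7). This proves (7) for all $N$.

It remains to prove the last assertion. Set

$$t_n=n\theta^n\,\frac{\kappa(1-\nu^n)-(\mu^n-\nu^n)}{1-q^n}.$$

Then $\sum_nt_n=0$, and $(w\partial_w)^jS(\theta)=\sum_{n\ge2}(n^{j-2}-1)t_n$ for $j\ge3$. As $\theta\to0$ the term $n=2$ dominates. Thus $c_4\to1/4$, $c_5\to7/60$ and $4c_4^2-c_5\to2/15$.

The real-analytic function $4c_4^2-c_5$ of $\kappa$ consequently has only isolated zeros. Away from them $G_2\not\equiv0$. Otherwise $F'$ would be a multiple of $\exp({\rm const}\cdot s^3)$, which is impossible for a probability density on $\mathbb R$. The assertion now follows from (7) with $k=3$, since the spacing $\epsilon$ of the values of $s$ tends to zero. ∎

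## 5. Asymptotic form of the density profile

For the continuous-time TASEP, Rákos and Schütz obtained a $t^{-2/3}$ correction to the density by differentiating the asymptotic mean height. That step requires control of the remainder, which Theorem 1 supplies for the processes (1).

Since $d\eta/d\kappa=-a(\theta)$, the velocity $v=\kappa-\eta$ increases with $\kappa$, with derivative $1+a(\theta)$. It ranges over $(-b(1),p)$. We regard $\kappa,\theta,\eta,\sigma$ as functions of $v$, and put

$$\hat\sigma(v)=\frac\sigma{1+a(\theta)},\qquad\bar s=\int sF'(s)\,ds\approx-1.77109 .$$

Let $\rho(x,t)$ be the probability that site $x$ is occupied at time $t$.

**Theorem 2.** *Fix $0\le q<1$ and $0\le\nu<\mu<1$. There are smooth functions $e_j$ on $(-b(1),p)$ such that, for every $k\ge0$ and uniformly for $v=x/t$ in compact subsets of this interval,*

$$\mathbb EJ(x,t)=\eta t-\bar s\,\hat\sigma(v)\,t^{1/3}+\sum_{j=0}^{k-1}e_j(v)\,t^{-j/3}+O(t^{-k/3}), \tag{22}$$

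$$\rho(x,t)=\frac{a(\theta)}{1+a(\theta)}+\bar s\,\hat\sigma'(v)\,t^{-2/3}+O(t^{-1}). \tag{23}$$

*Proof.* Write $N=\eta t-ut^{1/3}$ and $M=N+x$, so that $M/t=\kappa-ut^{-2/3}$. The corresponding variable (6) has a Taylor expansion in $t^{-1/3}$. Its leading term is $u/\hat\sigma$, and its coefficients are polynomials in $u$, smooth in $v$. For $|u|\le L$ and any $n$, (2) and (7) therefore give

$${\rm Prob}[J(x,t)\ge N]=F(u/\hat\sigma)+\sum_{j=1}^{n-1}t^{-j/3}\hat G_j(u,v)+O(t^{-n/3}L^{C_n}).$$

The $\hat G_j$ are smooth. Together with their derivatives, they decay faster than any exponential in $u$. By monotonicity in $N$, the same formula holds for all $u$.

Sum over $N\ge1$. The probability vanishes for $N+x>t$, so only $O(t)$ terms matter. The total error is $O(t^{1-n/3}L^{C_n})$.

By Poisson summation, up to errors smaller than any power of $t$, the first term contributes $\eta t-\bar s\hat\sigma t^{1/3}-\frac12$. The term with index $j$ contributes $t^{(1-j)/3}\int\hat G_j\,du$. Taking $n$ large proves (22).

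Finally, $\rho(x,t)=\mathbb EJ(x-1,t)-\mathbb EJ(x,t)$. Apply (22) with $k=3$, and use $d\eta/dv=-a/(1+a)$. ∎

For the process of [3], the leading density in (23) is $\theta$, and

$$v=p\,\frac{1-2\theta+p\theta^2}{(1-p\theta)^2},\qquad\hat\sigma=\frac{[p(1-p)\,\theta^2(1-\theta)^2]^{1/3}}{1-p\theta}.$$

Letting $p\to0$ in these coefficients, with time rescaled by $p$, reproduces the density correction written in [3] for the TASEP.

## 6. Conclusions

For the processes (1) with step initial condition, the current distribution inside the fan is given to every order by $F$ and its derivatives. The parameters $q,\mu,\nu$ enter only through the scaling and the polynomial coefficients, which can be computed recursively from (15), (21), (A3) and (A4). The main analytic inputs are the sign property in Lemma 1(b) and the block determinant (11). Together they reduce the Bethe ansatz formula to a neighbourhood of one critical point with an exponentially small error.

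Our estimates are for fixed parameters and one observation point. We do not claim uniformity at the edges of the fan, as $q\to1$, or in the continuous-time limit.

## Appendix: $f$ functions

For $q<|\xi|<1$ define

$$f_\xi(u)=\sum_{k\in\mathbb Z}\frac{\xi^k}{1-q^ku}=\frac{(q;q)_\infty^2\,(\xi u;q)_\infty\,(q/\xi u;q)_\infty}{(\xi;q)_\infty(q/\xi;q)_\infty(u;q)_\infty(q/u;q)_\infty}. \tag{A1}$$

The second equality is a special case of Ramanujan's ${}_1\psi_1$ sum [17]. For $q=0$ we use the limit $f_\xi(u)=(1-\xi u)/[(1-\xi)(1-u)]$. This function appears in the ASEP formula of [14]. It was combined with the Frobenius determinant for the $q$-TASEP in [18].

**Continuation.** For $q>0$, the product formula continues $f_\xi$ meromorphically to $\xi\ne0$ and gives

$$f_{\xi q^{-N}}(u)=u^Nf_\xi(u). \tag{A2}$$

**Average over $\xi$.** Euler's expansion of $(\xi;q)_\infty$ and the partial fraction expansion of $1/(z;q)_\infty$ give

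$$\oint(\xi;q)_\infty f_\xi(u)\,\frac{d\xi}{2\pi i\xi}=\sum_{k\ge0}\frac{(-1)^kq^{k(k-1)/2}}{(q;q)_k(1-q^{-k}u)}=-\frac{(q;q)_\infty}{u\,(1/u;q)_\infty}.$$

Consequently,

$$\oint(\xi;q)_\infty\,\alpha_\xi(x)\alpha(x)\,\frac{d\xi}{2\pi i\xi}=\Big(\frac{x/2}{\sinh(x/2)}\Big)^2\frac{(q;q)_\infty}{(qe^{-x};q)_\infty}. \tag{A3}$$

The logarithm of the right side is

$$-\psi(q)\,x+\Big(\frac12\sum_{n\ge1}\frac{nq^n}{1-q^n}-\frac1{12}\Big)x^2+O(x^3).$$

**Determinants.** Let

$$\vartheta(x)=2\sinh(x/2)\,\frac{(qe^x;q)_\infty(qe^{-x};q)_\infty}{(q;q)_\infty^2}=x\exp\sum_{k\ge1}\beta_kx^{2k},$$

the last form being valid near $x=0$. With $\xi=e^z$, (A1) reads $\alpha_\xi(x)/x=\vartheta(z+x)/[\vartheta(z)\vartheta(x)]$. The Frobenius formula [19] states that

$$\det\Big[\frac{\vartheta(z+x_i-y_j)}{\vartheta(z)\vartheta(x_i-y_j)}\Big]=\frac{\vartheta\big(z+\sum_i(x_i-y_i)\big)}{\vartheta(z)}\,\frac{\prod_{i<j}\vartheta(x_i-x_j)\vartheta(y_j-y_i)}{\prod_{i,j}\vartheta(x_i-y_j)}.$$

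Put $x_i=\epsilon W_i$ and $y_j=\epsilon Z_j$, and compare with Cauchy's determinant. As power series in $\epsilon$,

$$\det\Big[\frac{\alpha_\xi(\epsilon(W_i-Z_j))}{W_i-Z_j}\Big]=\alpha_\xi(\epsilon p_1)\,\exp\Big(\sum_{k\ge2}\beta_k\epsilon^{2k}\Omega_k\Big)\det\Big[\frac1{W_i-Z_j}\Big], \tag{A4}$$

where

$$\Omega_k=p_1^{2k}+\frac12\sum_{i=1}^{2k-1}(-1)^i\binom{2k}ip_ip_{2k-i}.$$

The term $k=1$ is absent because $\Omega_1=0$. Setting $q=0$ and letting $\xi\to\infty$ gives (A4) with $\alpha$ in place of $\alpha_\xi$ and the $\beta_k$ evaluated at $q=0$.
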